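# Model Checking ATL* on vCGS with Changing Visibility

Claude

*Autonomous unpublished manuscript*

We show that ATL* has a decidable model checking problem on vCGS in which, for each coalition of the formula, visibility settles on every path into a commonly known hierarchy. Strategies have perfect recall, and nested formulas are evaluated at states.

The question comes from the undecidability proof in [1]. A vCGS lets agents grant and revoke visibility, but that reduction fixes visibility at initialisation and relies on incomparable views. What do the changes themselves cost when views are nested? A grant reveals only current values. An agent who overtakes another therefore does not learn what she missed, and the two may remain incomparably informed forever.

Besides decidability (Theorem 1), we prove the following. Call a vCGS *transparent* for a coalition if its members always know who sees what, and their sets of visible atoms are eventually nested in a fixed order on each path.

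- The problem is TOWER-complete, already for a coalition of two, and for a transparent coalition of three. In both cases $k$ changes of hierarchy give $k$-EXPSPACE-hardness (Theorem 2).
- For transparent coalitions of at most two it is in 3EXPTIME, whatever the number of changes (Theorem 3).
- A finite-state policy that prescribes inclusions between visible sets, with all changes announced, is decidable exactly when no closed walk of the policy contains a fork (Theorem 4).
- Hiding one atom for one round without announcement gives undecidability, even if the two agents otherwise see the same atoms (Theorem 5).

**Agents & views.** We use vCGS as presented in [2]. Each agent $a$ owns a set $V_a$ of atoms, which she always sees, and the visibility atoms $vis(v,b)$ for $v\in V_a$. Her *local state* $\ell_a(s)$ is the valuation of all these atoms in state $s$. Her *view* $o_a(s)$ consists of the set $Vis(s,a)=\{v\mid vis(v,a)\in s\}$ and the values of its members. We write $O_a$ for the set of all possible views, and $s\sim_a t$ for $o_a(s)=o_a(t)$.

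In each round, every agent executes an enabled guarded command $\gamma\in Act_a$, which turns her local state $\ell$ into $\gamma\cdot\ell$. Whether $\gamma$ is enabled depends only on her view, and some command always is. Let $S$ be the set of reachable states and $S^\circ$ the set of their successors.

A state $s$ satisfies $\langle\!\langle A\rangle\!\rangle\psi$ if the agents of $A$ have strategies, depending on their sequences of views, all of whose outcomes satisfy $\psi$. Outcomes start at $s$ (objective reading), or at any $t\in S$ with $t\sim_a s$ for some $a\in A$ (subjective reading). Our results hold for both readings. Nested formulas are evaluated at states, as in the labelling algorithm of [2]. We claim no upper bound for nested subjective operators evaluated at histories, as in Definition 4 of [2].

We rely on the following result of [3, 4], stated for games in [5, Theorem 2].

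**Fact.** *Consider a finite game of $n$ players against Nature with an $\omega$-regular, not necessarily observable, winning condition. If the observation of each player determines that of the preceding one, then the existence of a winning strategy profile is decidable, in $(n+O(1))$-fold exponential time.*

**Settling visibility.** A *ranking* of a coalition $A$ is a total preorder $\preceq$ on $A$. Given a ranking, the *input* $in_a(s)$ is the part of $o_a(s)$ concerning atoms whose owners are outside $A$ or strictly above $a$.

A *cell* is a class of the equivalence on $S^\circ$ generated by the relations $\sim_a$, for $a\in A$. A cell *respects* $\preceq$ if, for all $a\preceq b$ and all $s,t$ in the cell,
$$s\sim_b t\ \Longrightarrow\ in_a(s)=in_a(t).$$
In words, it is common knowledge that each agent knows the inputs of her peers and subordinates. A vCGS is *settling for $A$* if every path has a ranking that is respected by the cells of all but finitely many of its states. The ranking may depend on the path, and nothing is required of the earlier states.

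A vCGS is *announced for $A$* if any $s,t\in S$ with $s\sim_a t$, $a\in A$, have the same visibility atoms. It is *transparent for $A$* if, in addition, every path has a linear order $\preceq$ on $A$ such that, from some point on, $a\preceq b$ implies $Vis(s,a)\subseteq Vis(s,b)$.

The following systems are settling for $A$:

1. Transparent systems. Visibility is constant on a cell, so there $Vis(s,a)\subseteq Vis(s,b)$ and $s\sim_b t$ imply $s\sim_a t$.
2. Systems with hierarchical observation [6], where the relations $\sim_a$ form a chain.
3. The $A$-cast systems of [2], where after the initial state all members of $A$ see the same atoms of outsiders. Here we rank all members equally.

**Phases.** Fix a vCGS that is settling for $A=\{1,\dots,n\}$, and an LTL formula $\psi$. Take a list $(\preceq_0,T_0),\dots,(\preceq_{m-1},T_{m-1})$ such that each $T_r$ is a union of cells respecting $\preceq_r$, and every path eventually stays in some $T_r$. For instance, list all rankings, each with all the cells that respect it. Extend the list periodically.

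Let $\mathcal B$ be a nondeterministic Büchi automaton for $\neg\psi$, with initial state $\beta_0$ and a total transition relation $\delta$. Put an edge $(s,\beta,r)\to(s',\beta',r')$ when $s\to s'$, $\beta'\in\delta(\beta,s)$, and
$$r'=r\ \text{ if } s'\in T_r,\qquad r'=r+1\ \text{ otherwise.}$$
Let $Q$ be the set of triples reachable from the triples $(s,\beta_0,0)$ with $s\in S$, and let $Q_r$ consist of those with *phase* $r$. Triples inherit views and local states. Every agent notices the end of a phase, because $T_r$ is a union of cells.

An infinite path in $Q$ is *good* if it visits accepting states of $\mathcal B$ finitely often. A path in $S$ satisfies $\psi$ iff all its lifts to $Q$ are good.

**Lemma 1.** *$Q_R$ is empty for $R=m|S|+1$.*

*Proof.* Suppose a path reaches phase $R$. Then two phases $1\le r<r'\le R$ with $r\equiv r' \pmod m$ begin at the same state of $S$. The segment between these beginnings is a cycle containing, for each $j$, a state outside $T_j$. Repeating it forever contradicts the choice of the list. ∎

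Let $N$ be a common bound on $n$, $R$, $|Q|$ and the numbers of views, commands and local states. We can take $N$ exponential in the size of the input.

**Situations.** A *situation* of phase $r$ is a set $X\subseteq Q_r\times I_1\times\dots\times I_n$. An *index* $i_a\in I_a$ stands for what $a$ remembers. The *size* of $X$ is $\max_a|I_a|$, and may be infinite.

A strategy $\sigma$ consists of maps $\sigma_a:I_a\times O_a^*\to Act_a$. An *outcome* from $x=(q_0,i_1,\dots,i_n)\in X$ is a finite or infinite path $q_0q_1\dots$ such that, at every step and for every $a\in A$,
$$\ell_a(q_{t+1})=\sigma_a\big(i_a,o_a(q_1\dots q_t)\big)\cdot\ell_a(q_t).$$
The strategy *wins* $X$ if it prescribes only enabled commands along outcomes and all infinite outcomes are good.

Thus $s\models\langle\!\langle A\rangle\!\rangle\psi$ iff some strategy wins the situation $X_s$ of all tuples $((t,\beta_0,0),o_1(t),\dots,o_n(t))$, where $t$ ranges over the starting states for $s$.

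A *homomorphism* $X\to Y$ is a family of maps $f_a$ on indices such that $(q,i_1,\dots,i_n)\in X$ implies $(q,f_1(i_1),\dots,f_n(i_n))\in Y$. If $X\to Y$ and $Y$ is winning, then so is $X$: each agent plays as she would with index $f_a(i_a)$.

The *exit situation* $E(X,\sigma)$, of phase $r+1$, contains the tuple
$$\Big(q_t,\ \big(i_a,\,o_a(q_1\dots q_t)\big)_{a\in A}\Big)$$
for each outcome $q_0\dots q_t$ from $(q_0,i_1,\dots,i_n)\in X$ with $q_{t-1}\in Q_r$ and $q_t\in Q_{r+1}$. If $\sigma$ wins $X$, then its continuation wins $E(X,\sigma)$.

**Folding a phase.** Fix $r$, write $\preceq$ for $\preceq_r$, and number the agents so that $1\preceq\dots\preceq n$. The *feed* of $b$ is $z_b(s)=(in_a(s))_{a\preceq b}$. The definitions give three properties:

- **(F1)** If $a\preceq b$, then $z_b(s)$ determines $z_a(s)$.
- **(F2)** On $T_r$, the view $o_b(s)$ determines $z_b(s)$.
- **(F3)** The feed $z_b(s)$ and the local states $\ell_a(s)$ with $a\preceq b$ determine $o_b(s)$.

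Given $\sigma$, a tuple $x\in X$ and a word $y$ of feeds of $b$, we can simulate all agents $a\preceq b$. We start from their local states in $x$, apply the commands that $\sigma$ prescribes (ignoring guards), and compute their next views by (F1) and (F3). Let $w_b(x,y)$ be the resulting word of views of $b$. By induction on $t$, every outcome $q_0\dots q_t$ from $x$ inside $Q_r$ satisfies
$$o_b(q_1\dots q_t)=w_b\big(x,z_b(q_1\dots q_t)\big).\tag{1}$$

An exit situation is usually infinite. We shrink it by a homomorphism, an idea taken from [8, 9].

**Lemma 2.** *For finite $X$ and any $\sigma$, there is $U\subseteq E(X,\sigma)$ of size at most $B(X)$ with $E(X,\sigma)\to U$. Here $B(X)$ is a computable bound, $(n+O(1))$-fold exponential in $N$ and the size of $X$.*

*Proof.* Consider an index $(i_b,wo)$ of $b$ occurring in $E(X,\sigma)$, with last view $o$. By (F2), $w$ determines a word $y_b$ of feeds. Let $C$ be the set of $x\in X$ that have $b$-index $i_b$ and satisfy $w_b(x,y_b)=w$. By (1), $C$ is nonempty, so $y_b$ and $\lambda_b=(C,o)$ determine the index. Rename it $(y_b,\lambda_b)$. The component $\lambda_b$ ranges over the finite set $2^X\times O_b$.

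Form a rooted tree whose nodes at depth $b$ are the words $y_b$ that occur. The parent of $y_{b+1}$ is its projection under (F1). Label each leaf $y_n$ with the set of tuples $(q,\lambda_1,\dots,\lambda_n)$ that occur with it. The labelled tree determines $E(X,\sigma)$.

The *type* of a leaf is its label, and the type of an inner node is the set of types of its children. The number of possible types is finite and grows by one exponential per level. Keep the root and, below each kept node, one child of each type present. Let $U$ consist of the tuples whose leaf is kept. Its size obeys the stated bound.

Define $f$ from the root downwards. It fixes the root, and sends a child $v$ of $u$ to the kept child of $f(u)$ that has the type of $v$. Then $f$ preserves types and commutes with taking parents. Hence $(y_b,\lambda_b)\mapsto(f(y_b),\lambda_b)$ is a homomorphism into $U$. ∎

**The game of a phase.** Let $X\ne\emptyset$ and $U$ be finite situations of phases $r$ and $r+1$, where $U$ has nonempty index sets $J_b$. The game $G(X,U)$ is played as follows.

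1. Nature secretly picks a tuple $x\in X$. Its state $q_0$ becomes the current state.
2. In each round, each player $b$ chooses a *table* with one row for every tuple of $X$. A row holds a command of $b$ and a *naming* $\nu:O_b\to J_b$.
3. If a command in row $x$ is disabled, the players lose. Otherwise Nature picks a successor $q$ having the local states that the commands in row $x$ produce.
4. If $q\in Q_r$, each player $b$ observes $z_b(q)$ and the play continues. Otherwise the play ends, and everybody is told only that.

Every row $x'$ has *virtual* local states, obtained from those of $x'$ by applying the successive commands in that row. Together with the actual feeds, they yield *virtual views* by (F3). In row $x$ these are the actual views.

The players win if the following hold.

- **(W1)** If the play is infinite, its path is good.
- **(W2)** If it ends at $q$, then $(q,(\nu_b(o_b(q)))_b)\in U$, where $\nu_b$ is the naming in row $x$ of the last table of $b$.
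- **(W3)** Whenever two rows have the same $b$-index and have given $b$ the same virtual views so far, the next table of $b$ agrees on them.

Checking (W3) requires only the current virtual local states and one equivalence on $X$ per player, so the condition is $\omega$-regular. By (F1), the Fact applies to $G(X,U)$.

**Lemma 3.** *$X$ is winning iff the players win $G(X,U)$ for some winning $U$ of size at most $B(X)$.*

*Proof.* Suppose that $\sigma$ wins $X$. Take $U$ and $f$ from Lemma 2, extending $f$ arbitrarily to unused indices. As a subset of $E(X,\sigma)$, the situation $U$ is winning. After feeds $y$, let $b$ fill each row $x'$, whose $b$-index is $i$, with
$$\sigma_b\big(i,w_b(x',y)\big)\qquad\text{and}\qquad o\mapsto f_b\big(i,w_b(x',y)\,o\big).$$
Her virtual views in row $x'$ are then $w_b(x',y)$, which gives (W3). The actual path is an outcome of $\sigma$. Hence the commands are enabled, and (W1) and (W2) hold.

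Conversely, let $g$ win $G(X,U)$ and let $\sigma'$ win $U$. Suppose that an unfinished play following $g$ starts at a tuple $x$ with $b$-index $i$, and its path gives $b$ the views $w$. Let $e_b(i,w)$ be row $x$ of her next table.

We check that $e_b(i,w)$ is well defined. Take a second such play, starting at $x'$. By (F2) and (F1), each player $a\preceq b$ has received the same feeds in both plays, and so chooses the same tables in both. The virtual views of $b$ in row $x'$ are therefore the same in both plays. In the second play they are her actual views $w$. So in the first play, rows $x$ and $x'$ have the same $b$-index and the same virtual views, and by (W3) her next table agrees on them.

During phase $r$, let $b$ execute the command in $e_b(i,w)$. When a view $o$ shows that the phase has ended, she computes $\nu(o)$ from the naming in $e_b(i,w)$, and follows $\sigma'_b$ with this index.

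By induction, each outcome is the path of a play following $g$ up to the end of the phase. If the phase never ends, the outcome is good by (W1). Otherwise, by (W2), it continues as an outcome of $\sigma'$ from a tuple of $U$, and is again good. All its commands are enabled. ∎

We can now state the main result. TOWER is the class of problems decidable in time bounded by a tower of exponentials of elementary height, with completeness under elementary reductions [10].

**Theorem 1.** *Model checking ATL\* is decidable, and in TOWER, on vCGS that are settling for every coalition in the formula.*

*Proof.* We evaluate strategic subformulas from the inside out and record their values as unobserved labels on states. This does not alter the cells. The empty coalition is handled by LTL model checking.

For any other coalition, we decide whether $X_s$ is winning by recursion on the phase. An empty situation is winning. For a nonempty one we apply Lemma 3: we enumerate the candidates $U$, decide each recursively, and solve $G(X,U)$ by the Fact. By Lemma 1 the recursion has depth at most $R$. The total time is a tower of height $O(nR)$, and $R$ is exponential in the input. ∎

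**Scripted systems.** Our lower bounds use a formula $\langle\!\langle A\rangle\!\rangle G\neg err$ and a single initial state, marked by a public atom that holds only there. They are therefore independent of the semantic choices above.

An Environment $e\notin A$ runs two finite automata, stored with one hidden atom per state as in [1].

1. The *generator* is nondeterministic and reads nothing. It sets signal atoms and their visibility. Its runs are called *scripts*.
2. The *monitor* is deterministic. It reads the signals and the letters written by the agents, one round behind, and sets the hidden atom $err$ when a check fails.

An agent writes a letter by a command that stores it in her atoms, which $e$ sees. The letter *at time $t$* is the one she chooses on seeing the state at time $t$. The Environment has one command for each pair of automaton states, tuple of letters and move of the generator.

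**Counters from changes of ranking.** We combine the secret starting times of [3] with nested counters in the style of [11]. Let $k,d\ge1$. Take a deterministic Turing machine that uses at most $\exp_k(d)$ cells on a given input of length at most $d$, where $\exp_k$ is the $k$-fold exponential. Put
$$L_0=d+1,\qquad L_j=L_{j-1}\,2^{L_{j-1}-1}.$$
Then $L_j-1\ge 2^{L_{j-1}-1}$, so $L_k-1\ge\exp_k(d)$.

The generator passes through public *stages* $0,\dots,k+1$. It stays in each for as long as it likes, possibly forever. In stage $j$ it may raise a signal $go_j$ once, for one round, and it must do so before leaving the stage. Let $g_j$ be the time of this signal.

Let $P_j=a$ for odd $j$ and $P_j=b$ for even $j\ge2$. The atom $go_j$ is visible to $P_j$ during stage $j$, and is otherwise hidden from $a$ and $b$. Neither agent sees $go_0$ or the atoms of the other.

For $1\le j\le k+1$, agent $P_j$ writes a *track* $u_j$ from time $g_j$ on. Her letters have one component for each of her tracks. The *honest* track is $\#w_0\#w_1\#\cdots$, with $|w_h|=L_{j-1}-1$, where:

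- for $j\le k$, the word $w_h$ is $h \bmod 2^{L_{j-1}-1}$ in binary, least significant bit first;
- for $j=k+1$, the word $w_h$ is the $h$-th configuration of the machine, with halting configurations repeated.

The *$0$-ticks* are the times $g_0+hL_0$, for $h\geq 0$. For $1\le j\le k$, the *$j$-ticks* are $g_j$ and the times at which $u_j$ completes a factor in $\#1^+\#$. If $u_j$ is honest, these are exactly the times $g_j+hL_j$.

The monitor makes the following checks for $1\le j\le k+1$.

1. The track $u_j$ starts with $\#$. Until its second $\#$, it contains only zeros if $j\le k$, and the initial configuration padded with blanks if $j=k+1$.
2. For consecutive $(j-1)$-ticks $t<t'$ with $t\ge g_j$, the track has exactly one $\#$ in $[t,t')$, and $u_j[t']$ is the *update* of $u_j[t]$.
3. The rejecting state is never written.

The update of $\#$ is $\#$. A counter bit is flipped iff all earlier bits of its block are $1$. A tape symbol is updated from itself and its two neighbours, according to the machine.

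Only the count modulo $L_0$ and the checks on $u_{k+1}$ need more than constant memory per track. The vCGS thus has size $2^{O(k)}$ times a polynomial in $d$ and the machine.

**Lemma 4.** *$\langle\!\langle a,b\rangle\!\rangle G\neg err$ holds iff the machine does not reject.*

*Proof.* Agent $P_j$ knows $g_j$, so she can write the honest track. Honest tracks pass checks 1 and 2 on every script, and pass check 3 if the machine does not reject.

Conversely, fix winning strategies. Consider the scripts in which each stage $j\le k$ offers exactly $L_j$ consecutive rounds for $go_j$, and $go_{k+1}$ is raised at once. In these scripts the $g_j$ vary independently, and $g_j$ takes every residue modulo $L_j$. We show by induction on $j$ that $u_j$ is honest in all of them.

The views of $P_j$, and hence $u_j$, do not depend on $g_{j-1}$. Given $t\ge g_j$, we may therefore assume $g_{j-1}\equiv t \pmod{L_{j-1}}$. Then $t$ and $t+L_{j-1}$ are consecutive $(j-1)$-ticks, by definition if $j=1$ and by induction otherwise. So check 2 holds for every pair $t$, $t+L_{j-1}$ with $t\ge g_j$.

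Taking $t=g_j$ fixes the length of the first block, and check 1 fixes its content. The updates determine the rest, so $u_j$ is honest. By check 3, the machine does not reject. ∎

**A transparent variant.** The system above is not transparent, because each agent hides her own atoms. To make it so, we add an agent $c$ and let the others audit her, as in multi-prover protocols [12].

1. Agent $c$ sees everything that $a$ or $b$ sees. She writes all the tracks, on atoms hidden from both.
2. The atoms of $a$ and $b$ are public, but their guards let them only skip until a public atom $stop$ holds.
3. The generator may set $stop$ at any time $t+1$, keeping its stage and raising no further signal. Then $a$ and $b$ each write the time-$t$ symbols of those of her tracks that have started. The monitor compares them with what $c$ wrote at time $t$, and makes no later checks.

Visibility depends only on the stage, and in each stage the three visible sets form a chain. So this system is transparent for $\{a,b,c\}$.

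Honest play still wins if the machine does not reject. For the converse, fix winning strategies, a script without $stop$, and a time $t\ge g_j$. Agent $c$ writes the same symbol $u_j[t]$ in the script that agrees with it up to $t$ and then stops. There the symbol must equal the answer of $P_j$, which does not depend on $g_{j-1}$. Hence $u_j$ does not depend on $g_{j-1}$, and the rest of the proof of Lemma 4 applies.

**Theorem 2.** *For every $k\ge1$, model checking $\langle\!\langle A\rangle\!\rangle G\neg err$ is $k$-EXPSPACE-hard, with at most $k$ changes of ranking on each path, in both of the following cases:*

1. *$|A|=2$ and the vCGS is settling for $A$;*
2. *$|A|=3$ and the vCGS is transparent for $A$.*

*Without a bound on the number of changes, both problems are TOWER-complete.*

*Proof.* In both constructions every cell lies within one stage. The cells of stage $j\ge1$ respect the ranking that puts $P_j$ above the other of $a,b$, with $c$ on top if present. Those of stage $0$ respect the ranking of stage $1$. This makes at most $k$ changes. The reductions are polynomial for fixed $k$, and elementary when $k$ is part of the input. Theorem 1 gives the upper bound. ∎

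**Two transparent agents.** The third agent is needed for the second lower bound. Let the vCGS be transparent for a coalition of two. We take $m=2$, with $T_0$ and $T_1$ the states of $S^\circ$ satisfying each of the two inclusions. In phase $r$, call the lower agent $a$ and the upper agent $b$. On $T_r$, the view of $b$ determines that of $a$, through a map $\pi$.

Since visibility is announced, an agent's view determines her local state. We may thus identify an action with the local state it produces. A path from a tuple of $X$ is then an outcome iff, for each agent, her index and word of views are *consistent*: each view shows the local state that her strategy prescribed.

Split $E(X,\sigma)$ into parts $E_w$, according to the word $w$ of views of $a$ before the exit. The indices of $a$ in $E_w$ have the form $(i,wo')$. For a word $v$ of views of $b$, let $M(v)\subseteq Q\times Q$ consist of the endpoints $(q_0,q_t)$ of the paths in $Q_r$ with $o_b(q_1\dots q_t)=v$.

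Let $(i,wo')$ and $(j,vo)$ be consistent, with $\pi(v)=w$. The tuple $(q,(i,wo'),(j,vo))$ belongs to $E_w$ iff $q\in Q_{r+1}$ has views $o'$ and $o$, and
$$(q_0,i,j)\in X,\qquad (q_0,p)\in M(v),\qquad p\to q\qquad\text{for some } q_0,p.$$
So two indices of $b$ that occur in $E_w$ and have the same $(j,M(v),o)$ are interchangeable. Merging them turns $E_w$ into a situation isomorphic to a subset of $E_w$, over the index sets
$$I'_a=I_a\times O_a,\qquad I'_b=I_b\times2^{Q\times Q}\times O_b.$$

Starting from $O_a$ and $O_b$, we use these equations to fix the index sets of every phase. Each phase multiplies their sizes by at most $N2^{N^2}$. Hence they all have size $2^{\mathrm{poly}(N)}$, and there are $2^{2^{\mathrm{poly}(N)}}$ situations over them.

**Theorem 3.** *Model checking ATL\* is in 3EXPTIME if every coalition in the formula has at most two agents and the vCGS is transparent for it.*

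*Proof.* For coalitions of at most one agent this follows from the classical algorithms [4]. For two agents, we decide all the situations above in decreasing order of phase.

Let $X$ have phase $r$. Consider labellings of the words $w$ over $o_a(T_r)$ by pairs $(\alpha_w,U_w)$. Here $\alpha_w$ is a partial map from $I_a$ to actions, and $U_w$ is a winning situation of phase $r+1$ over $I'_a,I'_b$. We impose two conditions.

(i) The domain of $\alpha_\varepsilon$ is $I_a$. The domain of $\alpha_{wo}$ consists of the $i$ for which $\alpha_w(i)$ is defined and is the local state shown by $o$.

(ii) For each $j\in I_b$, the words over $o_b(T_r)$ can be labelled by actions of $b$ and namings $O_b\to I'_b$ with the properties below. Call a path $q_0\dots q_t$, lying in $Q_r$ except possibly for its last state, *live via $i$* if $(q_0,i,j)\in X$ and it follows both $\alpha(i)$ and the actions of $b$.

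- If it is live via $i$ and $q_t\in Q_r$, then both prescribed actions are enabled at $q_t$.
- If it is live via $i$ and $q_t\in Q_{r+1}$, then $(q_t,(i,o_a(q_t)),\nu(o_b(q_t)))\in U_w$, where $U_w$ and $\nu$ are the labels before the last step.
- Every infinite path in $Q_r$ whose prefixes are all live is good.

Such a labelling exists iff $X$ is winning. Given a winning $\sigma$, take its actions on consistent words, the merged parts $E_w$ as the $U_w$, and the merging maps as namings. The last property holds because $I_a$ is finite, so a path with live prefixes is live via a single $i$. Conversely, the agents follow the labels until the exit. Both then know $w$, and continue with a winning strategy for $U_w$.

We test existence with tree automata, as in [4]. By [13], an alternating parity tree automaton with $p$ states and at most $p$ priorities has a nondeterministic equivalent with $2^{\mathrm{poly}(p)}$ states and $\mathrm{poly}(p)$ priorities.

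Fix $j$, and give each word $v$ over $o_b(T_r)$ both its own label and that of $\pi(v)$. Under (i), the indices via which a path following the actions of $b$ is live can be read from $q_0$ and the current label. So a universal co-Büchi automaton with states $(q_0,q_t)$ checks the three properties. Make it nondeterministic, project away the labels of $b$, and replace each direction by its image under $\pi$. This yields an alternating automaton with $2^{\mathrm{poly}(N)}$ states that checks (ii) for $j$.

The conjunction over all $j$ still has $2^{\mathrm{poly}(N)}$ states. Make it nondeterministic and intersect it with a deterministic safety automaton for (i). The result has $2^{2^{\mathrm{poly}(N)}}$ states and letters, $2^{\mathrm{poly}(N)}$ priorities and at most $N$ directions. Its emptiness is decided by solving a parity game, in time $2^{2^{\mathrm{poly}(N)}}$. Summed over all situations and subformulas, this is triply exponential in the input. ∎

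**Visibility policies.** A *policy* for a set $A$ of agents is a finite directed graph whose nodes $\mu$, called *modes*, carry preorders $\le_\mu$ on $A$. A vCGS *follows* the policy if it is announced for $A$ and its reachable states can be assigned modes so that:

1. transitions are sent to edges;
2. if $s$ has mode $\mu$ and $a\le_\mu b$, then $Vis(s,a)\subseteq Vis(s,b)$.

Agents outside $A$ are unconstrained. A *recurring fork* consists of agents $a,b\in A$ and modes $\mu,\mu'$, possibly equal, that lie on a common closed walk and satisfy $a\not\le_\mu b$ and $b\not\le_{\mu'}a$.

Our last two reductions use Berger's theorem [14]: it is undecidable whether a finite set of Wang tiles can tile the plane or, equivalently, every finite square. As in the consensus games of [15], the agents answer only once. Their atoms are public, and their guards let them only skip until a public atom $stop$ holds.

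**Theorem 4.** *Fix a policy for $A$. Model checking ATL\* (resp. ATL) formulas with coalitions inside $A$, on the vCGS that follow the policy, is decidable iff the policy has no recurring fork.*

*Proof.* Suppose there is no recurring fork. The modes visited infinitely often by a path lie on a common closed walk, so the intersection of their preorders is total. The vCGS is therefore transparent for every subset of $A$, and Theorem 1 applies.

Now take a recurring fork and a set of tiles. The generator goes around the closed walk forever, in laps $0,1,2,\dots$, and its position on the walk is public. At a fixed occurrence of $\mu$, and only there, it shows two signals to the agents $c$ with $a\le_\mu c$. At a fixed occurrence of $\mu'$, and only there, it shows two other signals to the agents $c$ with $b\le_{\mu'}c$.

These sets of agents are upward closed, and every other atom is either public or hidden from all of $A$. So the system follows the policy. Moreover, $b$ never sees the first pair of signals and $a$ never sees the second.

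Each signal is raised in at most one lap, other than lap $0$. Once all four have been raised, the generator may set $stop$ at the end of a lap $K$. Agent $a$ has then received two lap numbers $(i,j)$, and $b$ has received $(i',j')$. All four are arbitrary in $\{1,\dots,K\}$. Each of the two writes a tile, and the monitor requires that the tiles:

- are equal if $(i',j')=(i,j)$;
- match horizontally if $(i',j')=(i+1,j)$;
- match vertically if $(i',j')=(i,j+1)$.

It recognises these cases with finite memory. A tiling of the plane gives winning strategies. Conversely, winning answers for a given $K$ tile the $K\times K$ square. So $\langle\!\langle a,b\rangle\!\rangle G\neg err$ holds iff the plane can be tiled. ∎

In particular, announced visible sets that are nested in every state do not ensure decidability if their order may alternate forever.

**An unannounced change.** An agent's view does not tell her what the others see. This alone can make a fixed inclusion of visible sets insufficient.

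**Theorem 5.** *Model checking $\langle\!\langle a,b\rangle\!\rangle G\neg err$ is undecidable on vCGS in which $Vis(s,b)\subseteq Vis(s,a)$ at every reachable state, with equality at all but at most one position of each path.*

*Proof.* The generator has two signals $v_1,v_2$, initially false and visible to both agents. It may switch them on permanently, at times $i,j\ge1$. It may then set $stop$ at a time $K+1>\max(i,j)$. At most once, at some time $t\ge1$ before $stop$, it hides one signal from $b$ for one round.

At $stop$, agent $a$ writes a tile and $b$ writes a pair of tiles. If $v_1$ was hidden, the monitor requires the pair to match horizontally. It also requires the tile of $a$ to equal the first tile of the pair if $i=t$, and the second if $i=t+1$. If $v_2$ was hidden, it makes the corresponding vertical checks with $j$. If nothing was hidden, it checks nothing.

Given a tiling $\tau$ of the plane, let $a$ write $\tau(i,j)$. If $v_1$ was hidden, then $b$ knows $t$ and $j$, and writes $(\tau(t,j),\tau(t+1,j))$. The case of $v_2$ is symmetric. These strategies win.

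Conversely, fix winning strategies and $K$. Agent $a$ does not notice the hiding, so her answer is a function $\tau(i,j)$. For $t<K$ and fixed $j$, the two scripts that hide $v_1$ at time $t$, with $i=t$ and with $i=t+1$, give $b$ the same views. Her answer must then be $(\tau(t,j),\tau(t+1,j))$, so these tiles match. The vertical case is symmetric, and $\tau$ tiles the $K\times K$ square. ∎

We end by comparing these results with earlier work. Decidability was known for fixed hierarchies [3, 4, 6, 16] and for $A$-cast systems, which allow a fork in the initial state [2]. The dynamic and recurring hierarchies of [5] let the order change, but require the agents' information about the *whole history* to be totally ordered, always or infinitely often. We do not claim to subsume those two classes. Theorem 1 does reach beyond them: in the systems of Theorem 2, only $a$ among $a,b$ learns $g_1$ and only $b$ learns $g_2$, so their information can stay incomparable forever.

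Under a fixed hierarchy, non-elementary complexity requires a growing number of players [3, 16], whereas Theorem 2 needs only two. Theorem 4 is a counterpart, for changing visibility, of the information fork criterion for static architectures [7]. The characterisations for dynamic links in [17, 18] concern two processes whose messages can carry their entire past, which a grant of visibility does not do.
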